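# Recovering the multipliers of a compound Poisson cascade: a transition at a critical intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one sample path of compound Poisson motion, observed exactly and at all scales, determines the Poisson points and multipliers from which it was built. We consider the exactly scale invariant model, with $q_c>1$ and with log-multipliers having an exponential moment. The answer is governed by a critical value $c^*$ of the Poisson intensity $c$. We prove: i) that $c^*\ge 1/2$ if the law of the multipliers has no atom, the multipliers being read, for $c<1/2$, from structure functions of imaginary order; ii) that $c^*<\infty$ if this law has a density bounded below on some interval; iii) that $c^*=0$ if it has an atom, whereas $c^*=\infty$ for a Baire-generic law. In particular, cascades with lognormal multipliers undergo a transition at a finite, non-zero intensity. Its exact location is left open.

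*Keywords:* multifractal analysis, compound Poisson motion, quenched disorder, reconstruction, critical intensity.

## 1. Introduction

Multifractal analysis describes a signal $X$ through its structure functions $S_n(a,q)=\frac1n\sum_k|T(a,t_k)|^q$, where $T(a,t)=X(t+a)-X(t)$. On a single path, these follow the ensemble moments only up to a critical order $q^*$ [2, 3]. Angeletti, Mézard, Bertin and Abry [1] explained this linearization effect, for compound Poisson motion (CPM), by comparing the path with one sample of the Random Energy Model (REM) [4]. The multipliers of the cascade then act as quenched disorder.

That analysis concerns what one path says about the ensemble. We ask what it says about its own disorder. In the REM the question is trivial, since the energies are logarithms of the observed weights. In CPM it is not. The disorder is a cloud of points in the time-scale plane, while the path depends on time only. Each multiplier switches on and off abruptly, but the switching times are dense, and every increment mixes infinitely many multipliers.

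The closest results concern Gaussian multiplicative chaos. Berestycki, Sheffield and Sun [7] showed that the chaos measure determines its log-correlated field. Vihko [8] extended this to all dimensions, to the critical case, and to Hölder perturbations of Gaussian fields. Aru and Junnila [9] treated imaginary chaos. These theorems recover the sum of the contributions of all scales. Their analogue for CPM (Proposition 1) is our starting point. The question is whether that sum can be taken apart, and we know of no earlier work on it.

We show that it can be taken apart below a critical intensity $c^*$, and not above. Section 2 gives the standing assumptions and defines $c^*$. Section 3 proves that $c^*\ge1/2$ for non-atomic multipliers, and exhibits the extreme cases $c^*=\infty$ and $c^*=0$. Section 4 contains the main argument, which proves that $c^*<\infty$ when the multipliers have a density bounded below on an interval. No external noise is responsible for this loss of information: the multipliers hide one another.

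## 2. Compound Poisson cascades

### 2.1. Pulses, cascade and motion

We use the cascade of Barral and Mandelbrot [5], with the exactly scale invariant intensity of [6], as in [1]. A *pulse* $(x,y,\xi)$ has edges $x<y$, length $r=y-x\le1$ and mark $\xi$. The pulses form a Poisson process $\Pi$ with intensity
$$c\,dx\,\big(r^{-2}dr+\delta_1(dr)\big)\,\pi(d\xi).\tag{1}$$
Here $\pi$ is a probability on $\mathbb R\setminus\{0\}$ with $\int e^{\epsilon|\xi|}d\pi<\infty$ for some $\epsilon>0$. The pulses of length at least $r$ that cover a given time have mass $m_r=c(1+\ln\frac1r)$. The pulses that cover two times at distance $d\le1$ have mass $c\ln\frac1d$.

A pulse carries the multiplier $W=e^{\beta\xi}$, where $\beta>0$ is an amplitude. Let $V_r=\sum\xi\,\mathbf 1_{[x,y]}$, summed over the pulses of length at least $r$. With $\langle\cdot\rangle$ denoting expectation,
$$Q_r(t)=\frac{e^{\beta V_r(t)}}{\langle e^{\beta V_r(t)}\rangle},\qquad X(t)=\lim_{r\to0}\int_0^tQ_r(s)\,ds .$$
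The scaling exponents are $\lambda(q)=q+c\,[1-\langle W^q\rangle-q(1-\langle W\rangle)]$. We always assume that $\beta$ is *admissible*, meaning that $\lambda(p)>1$ for some $p>1$. This is the condition $q_c>1$ of [1]. For given $c$ and $\pi$, every small $\beta$ is admissible.

The *logarithmic field* is the family of $L^2$ limits
$$\omega(I)=\lim_{r\to0}\int_I\big(V_r-\langle V_r\rangle\big),$$
indexed by the dyadic intervals $I$ of length at most 1. Any other field or function is likewise identified with its integrals over these intervals.

"A function of" means a measurable function, up to null sets. We use repeatedly the Mecke formula [17]: $\langle\sum_{z\in\Pi}F(z,\Pi)\rangle$ is the integral of $\langle F(z,\Pi\cup\{z\})\rangle$ against (1), and similarly for pairs of pulses.

### 2.2. Structure functions of imaginary order

Replace the multipliers by complex numbers $\chi(\xi)$, as in [10]. If $c\int|\chi-1|^2d\pi<1$, the integral over $I$ of the normalized cascade converges in $L^2$ to a limit $M[\chi](I)$. The exponential formula for Poisson processes gives
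$$\big\langle M[\chi](I)\,\overline{M[\chi'](I)}\big\rangle=\iint_{I^2}|s-t|^{-c\int(\chi-1)(\overline{\chi'}-1)\,d\pi}\,ds\,dt.\tag{2}$$
In particular, $M[\chi](I)$ depends continuously on $\chi\in L^2(\pi)$.

Put $\hat\pi(u)=\int e^{iu\xi}d\pi$ and $\kappa(u)=2c(1-\operatorname{Re}\hat\pi(u))$. When $\kappa(u)<1$, write $M_u=M[e^{iu\xi}]$.

**Proposition 1.** *For almost every $u$ with $\kappa(u)<1$,*
$$M_u(I)=\lim_{a=2^{-j}\to0}\ a\sum_{[ka,(k+1)a]\subset I}\frac{T(a,ka)^{iu/\beta}}{\langle T(a,ka)^{iu/\beta}\rangle}\quad\text{in }L^2.\tag{3}$$
*For every $u$ with $\kappa(u)<1$, $M_u(I)$ is a function of the path on $I$. Moreover, $X$ and $\omega$ are functions of each other.*

The proof is in Appendix A.

### 2.3. Critical intensity

Call the disorder *recoverable* if $\Pi$ is a function of $X$. By Proposition 1, this means that $\Pi$ is a function of $\omega$, so it does not depend on $\beta$.

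Recoverability is monotone in $c$. Indeed, write $\Pi=\Pi'\cup\Pi''$, with independent parts of intensities $c'$ and $c-c'$. If $\Pi$ is a function of $\omega'+\omega''$, then $\Pi'$ is a function of $(\omega',\Pi'')$. By independence, it is a function of $\omega'$.

Hence there is a critical intensity $c^*=c^*(\pi)\in[0,\infty]$ such that the disorder is recoverable for $c<c^*$ and not for $c>c^*$.

## 3. Recovery of the multipliers

In Sections 3.1 and 3.2, $\pi$ has no atom and $c<1/2$.

### 3.1. Almost periodicity in the order

For most large $u$, $\hat\pi(u)$ is close to 0, so a short pulse nearly cancels the contribution to $M_u$ of the times it covers. The surviving times form a random cutout set in the sense of Mandelbrot [11]. Accordingly, define
$$\Lambda_r(I,v)=\lim_{\epsilon\to0}e^{m_\epsilon}\,\mathrm{Leb}\{t\in I:\ V_r(t)=v,\ \text{no pulse of length in }[\epsilon,r)\text{ covers }t\}.$$
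Given the pulses of length at least $r$, this is the limit of an $L^2$-bounded martingale. It vanishes except for finitely many $v$. It increases as $r\downarrow0$, because the set in braces increases. Let $\Lambda(I,v)$ be the limit.

Fix $\epsilon_0>0$ with $2c(1+\epsilon_0)<1$, and let $D=\{u:|\hat\pi(u)|\le\epsilon_0\}$. We take a version of $M_u$ that is jointly measurable in $u$ and the sample.

**Lemma 1.** *For every real random variable $v$,*
$$\Lambda(I,v)=\lim_{U\to\infty}\frac1U\int_{D\cap[0,U]}M_u(I)\,e^{-iuv}\,du\quad\text{in }L^2.\tag{4}$$

*Proof.* Consider the trigonometric polynomial $\Theta_{u,r}=\sum_{v'}\Lambda_r(I,v')e^{iuv'}$. It is a cascade with multipliers $e^{iu\xi}$ at lengths at least $r$, and $0$ at smaller lengths. Its mean density is $e^{m_r\hat\pi}$, where $\hat\pi=\hat\pi(u)$.

Let $n_1$ and $n_0$ be the masses of the pulses covering both $s$ and $t$, of lengths at least $r$ and less than $r$ respectively. The computation giving (2) yields
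$$\langle|M_u(I)-\Theta_{u,r}|^2\rangle=\iint_{I^2}e^{2n_1(1-\operatorname{Re}\hat\pi)}\Big[e^{2n_0(1-\operatorname{Re}\hat\pi)}-2\operatorname{Re}\,e^{m_r\overline{\hat\pi}+n_0(1-\hat\pi)}+e^{2m_r\operatorname{Re}\hat\pi+n_0}\Big].$$
This is continuous in $\hat\pi$ on the disc $|\hat\pi|\le\epsilon_0$. Since $n_0=0$ for $|s-t|\ge r$, its value at $\hat\pi=0$ is
$$\iint e^{2n_1}(e^{2n_0}-e^{n_0})\le\iint_{|s-t|<r}|s-t|^{-2c}=O(r^{1-2c}).$$

By Wiener's lemma [18], the mean of $|\hat\pi|^2$ over $[0,U]$ tends to 0, because $\pi$ has no atom. Also, $|\Theta_{u,r}|\le\Theta_{0,r}\in L^2$. Therefore
$$\limsup_{U\to\infty}\frac1U\int_0^U\langle|\mathbf 1_D(u)M_u(I)-\Theta_{u,r}|^2\rangle\,du=O(r^{1-2c}).$$
The mean of $\Theta_{u,r}e^{-iuv}$ over $[0,U]$ tends to $\Lambda_r(I,v)$ almost surely and in $L^2$. Thus the average in (4) is asymptotically within $O(r^{1/2-c})$ of $\Lambda_r(I,v)$ in $L^2$. Let $r\to0$. ∎

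### 3.2. Edges and marks

Call $(x,j)$ a *jump* if $x$ is the left edge of a pulse of mark $j$, or the right edge of a pulse of mark $-j$.

**Lemma 2.** *Almost surely, the following holds for all $x$ and all $j\neq0$. The pair $(x,j)$ is a jump if and only if every neighbourhood of $x$ contains dyadic intervals $I$ and $I'$, with $I$ to the left of $I'$, such that $\Lambda(I,v)>0$ and $\Lambda(I',v+j)>0$ for some $v$.*

*Proof.* Almost surely, all edges are distinct and the marks are linearly independent over $\mathbb Q$.

Suppose the condition holds. Then, arbitrarily near $x$, there are times $s<t$ with $V_r(t)-V_r(s)=j$ for some $r$. This writes $j$ as a finite signed sum of marks of pulses with an edge between $s$ and $t$. By linear independence, these pulses and their signs depend only on $j$. Each of them therefore has an edge at $x$. So there is exactly one, and $(x,j)$ is a jump.

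For the converse, the Mecke formula allows us to add to $\Pi$ a fixed pulse with jump $(x,j)$. For $d=2^{-k}$, choose dyadic intervals $I\subset[x-d,x-d/2]$ and $I'\subset[x+d/2,x+d]$ of length $d/4$. Consider three events:

- no pulse of $\Pi$ of length at least $d$ has an edge in $[x-d,x+d]$;
- $\sum_v\Lambda_d(I,v)>0$;
- $\sum_v\Lambda_d(I',v)>0$.

They are independent, since the last two involve only pulses shorter than $d$. The first has probability at least $e^{-4c}$. By Cauchy–Schwarz, each of the others has probability at least $|I|^2/\iint_{I^2}(d/|s-t|)^c$, a positive constant.

The three events depend only on pulses with an edge within $2d$ of $x$. By the zero-one law, they almost surely occur together for infinitely many $k$. For such $k$ large, $V_d$ is constant on $I$ and on $I'$, and the added pulse makes the two values differ by $j$. ∎

**Theorem 1.** *If $\pi$ has no atom and $c<1/2$, then $\Pi$ is a function of the family $(M_u)$, and hence of $X$. The path on any open interval determines all the jumps in that interval.*

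*Proof.* Let $\Pi$ and $\Pi'$ be conditionally independent copies given $(M_u)$. Apply (4) with $v$ running through the countably many values of $V_r$ and $V'_r$, for dyadic $r$. This gives $\Lambda=\Lambda'$, so the two copies have the same jumps by Lemma 2. The two edges of a pulse are the only ones with their value of $|j|$. Hence $\Pi=\Pi'$, and the conditional law of $\Pi$ is a point mass. For the local statement, use only dyadic intervals inside the observed interval. ∎

### 3.3. Two extreme cases

Some laws allow recovery at every intensity. The category argument below is of the type introduced by Kaufman for Kronecker sets [19].

**Proposition 2.** *Let $\mathcal I$ be a non-degenerate compact interval not containing 0. For the weak topology, a dense $G_\delta$ set of probabilities $\pi$ on $\mathcal I$ has $c^*(\pi)=\infty$.*

*Proof.* Fix a real continuous $f$ and $\epsilon>0$. The set of $\pi$ such that $\int|e^{iu\xi}-e^{if}|^2d\pi<\epsilon$ for some $u$ is open. By Kronecker's theorem, it contains all laws supported on finitely many rationally independent points, so it is dense.

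Intersect these sets over a countable dense family of $f$ and over $\epsilon=1/k$. Intersect further with the dense $G_\delta$ of non-atomic laws. For the resulting $\pi$, every measurable function of modulus one is an $L^2(\pi)$ limit of characters $e^{iu\xi}$.

Given $c$, cut $\mathcal I$ into finitely many sets $E$ with $c\,\pi(E)<1/4$. By (2), $M[e^{iv\xi\mathbf 1_E(\xi)}]$ is an $L^2$ limit of variables $M_u$, so it is a function of $X$. It is also the variable $M_v$ of the pulses with marks in $E$. Theorem 1 recovers those pulses. ∎

Atoms have the opposite effect. Two overlapping pulses with the same mark can exchange their right edges without changing $X$, much as loops are rewired in a loop soup [21]. Each exchange preserves the set of edges. Nevertheless, no such edge can be found.

**Theorem 2.** *Let $\xi$ be an atom of $\pi$, let $c>0$, and let the random time $\tau$ be a function of $X$. Almost surely, $\tau$ is not an edge of a pulse of mark $\xi$ and length less than 1. In particular, $c^*(\pi)=0$.*

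*Proof.* All pulses in this proof have mark $\xi$. By symmetry, we treat left edges. Suppose that, with positive probability, $\tau\in[-L,L]$ is the left edge $x$ of a pulse $(x,y)$ of length in $[2\ell,1)$.

For $d=4^{-k}<\ell/3$, let $E_k$ be the event that, in addition, some pulse $(x',y')$ has $x'-x\in(0,d)$ and $y'-x\in(2d,3d)$. For fixed $x$, these additional events are independent and have the same positive probability. By the Mecke formula, infinitely many of them occur at every left edge. Hence $\sum_k\mathbb P(E_k)=\infty$.

Now replace $(x,y),(x',y')$ by $(x,y'),(x',y)$. The path is unchanged, and
$$(y-x)^{-2}(y'-x')^{-2}\le9\,(y'-x)^{-2}(y-x')^{-2}.$$
By the Mecke formula for pairs, $\mathbb P(E_k)$ is at most nine times the expected number of pairs $(x,y'),(x',y)$ in $\Pi$ with these constraints and with $x=\tau$.

In such a pair, the first pulse is determined by $\tau$, and it determines $k$. The second has length at least $\ell$ and left edge in $[-L,L+1]$. The number of such pulses has finite mean. So $\sum_k\mathbb P(E_k)<\infty$, a contradiction. ∎

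## 4. Hidden multipliers at high intensity

In this section, $\pi$ dominates $b$ times the uniform law on an interval $\mathcal I$, for some $b>0$. We fix $\xi_M$ with $\mathcal I\subset[-\xi_M,\xi_M]$. The letter $C$ denotes absolute constants.

For an interval $J$, let $H_J$ be the ramp equal to 0 on the left of $J$, equal to 1 on its right, and linear on $J$. If $J_0,J_1$ are the two halves of $J$ and $x\in J$, define the *tent* and the *sawtooth*
$$f_J=H_{J_0}-H_{J_1},\qquad g_{J,x}=\mathbf 1_{[x,\infty)}-H_J.$$
Both are supported in $J$ and bounded by 1.

To hide an edge is to hide a sawtooth at a random position. A sawtooth is made of tents at finer and finer scales. Conversely, a tent can be imitated by slightly changing many marks, at the price of small sawteeth at the corresponding edges. We show that this loop is a contraction when $c$ is large.

Several ideas are borrowed. Integration by parts in the jump sizes goes back to Bismut [14]. Passing from exponentially integrable derivatives to finite shifts follows Cruzeiro [15]. Hiding a signal by randomizing its path through the scales is close to [13], where the noise is given in advance.

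### 4.1. Scores

For $|J|\le1$, let $\omega_J$ be the centred field of the pulses contained in $J$. We regularize it with an independent white noise $dB$:
$$Y_J=\omega_J+\sigma\,\mathbf 1_J\,dB .$$
The parameter $\sigma>0$ only serves to start an induction, and will tend to 0. The *noise in $J$* consists of these pulses and of $\mathbf 1_JdB$. For $J'\subset J$, the field $Y_J-Y_{J'}$ is independent of the noise in $J'$.

A *test function* is a $C^1$ function $F$ of finitely many coordinates of a field, with values in $[0,1]$ and bounded gradient. Write $\partial_hF$ for its derivative in the direction $h$.

Let $Y=Y_J+k$, where $k$ and $h$ are bounded random functions supported in $J$, jointly independent of the noise. Gaussian integration by parts gives
$$\langle\partial_hF(Y)\rangle=\langle Z\,F(Y)\rangle,\qquad Z=\sigma^{-1}\Big\langle\int h\,dB\ \Big|\ Y\Big\rangle.\tag{5}$$
The centred variable $Z$ is the *score* of $(Y,h)$. Identity (5) remains true, with the same $Z$, if a field independent of $(Y,h)$ is added to the argument of $F$.

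For $n\ge1$, the function $\Psi_n(m)=m(n+\ln\frac1m)$ is concave on $[0,1]$. We measure scores with the norm
$$\|Z\|=\sup_G\frac{|\langle ZG\rangle|}{\Psi_1(\langle G\rangle)},$$
where $G$ ranges over non-zero random variables with values in $[0,1]$. This norm depends only on the law of $Z$. For a score, it suffices by density to take $G=F(Y)$ with $F$ a test function.

Taking for $G$ an indicator gives
$$\mathbb P(\pm Z\ge y)\le e^{1-y}\qquad\text{if }\|Z\|\le1,\ y>0.\tag{6}$$
Jensen's inequality gives
$$\langle e^{\pm Z/\theta}\rangle\le e^n\ \Longrightarrow\ |\langle ZG\rangle|\le\theta\,\Psi_n(\langle G\rangle).\tag{7}$$
Finally, let $Z_1,\dots,Z_N$ be centred, of norm at most $\varrho$, and divided into at most $C$ families of independent variables. Then (6), a Taylor expansion and Hölder's inequality give
$$\langle e^{\theta\sum Z_i}\rangle\le e^{CN\theta^2\varrho^2}\qquad\text{for }|\theta|\varrho\le1/C.\tag{8}$$

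We follow two quantities, both suprema over $|J|\le\ell$:

- $A(\ell)$, the norm of the score of $(Y_J,f_J)$;
- $S(\ell)$, the norm of the score of $(Y_J+\xi g_{J,x},\,g_{J,x})$, with $x$ uniform in $J$ and with a further supremum over $|\xi|\le\xi_M$.

By (5) and (7),
$$A(\ell),\ S(\ell)\le C\sqrt\ell/\sigma.\tag{9}$$

### 4.2. Graded partitions

A finite partition of $J$ obtained by repeated halving is *graded* if adjacent pieces have lengths within a factor 2. Its *nodes* are its pieces and their dyadic ancestors.

Let $h$ be continuous, linear on the pieces, and zero at the ends of $J$. Then
$$h=\sum_ph(p)\,\psi_p,\tag{10}$$
where $p$ ranges over the interior division points. Here $\psi_p$ is linear on the pieces, equal to 1 at $p$, and equal to 0 at the other division points.

Let $d$ be the length of the shorter piece adjacent to $p$. If both pieces have length $d$, then $\psi_p$ is the tent of half-width $d$ centred at $p$. Otherwise, $\psi_p$ is that tent plus half the tent on the longer piece.

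**Lemma 3.** *Declare the proper dyadic subintervals of $J$ bad, independently, with probabilities at most a small absolute constant $p_0$. Almost surely, there is a coarsest graded partition of $J$ into good proper subintervals. The event that it equals a given partition depends only on the status of the nodes of that partition. Its number $N$ of nodes satisfies $\langle e^N\rangle\le C$.*

The proof is in Appendix B.

### 4.3. From sawteeth to tents

**Lemma 4.** *For every $\epsilon>0$ there is $c_0=c_0(\epsilon,b,\mathcal I)$ such that, for $c\ge c_0$, $\ell\le1$ and $\sigma>0$,*
$$A(\ell)\le\epsilon\,\big(1+S(\ell/2)\big).$$

*Proof.* Fix $J$ with $|J|\le\ell$, an integer $K\ge16$ and $\delta>0$. Write $S=S(\ell/2)$.

*Step 1: reserving pulses.* Each proper dyadic subinterval $I=[l,l+d]$ of $J$ *owns* those tents of half-width $d$, centred at $l-d$, $l$, $l+d$ or $l+2d$, that are supported in $J$.

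For each owned tent, cut its left half into $K$ equal cells $\Delta$ and put $\Delta'=\Delta+d$. Each pair $e=(\Delta_e,\Delta'_e)$ is a *slot* of $I$. Slots of different owners are regarded as different. The tent equals
$$\frac1K\sum_e(H_{\Delta_e}-H_{\Delta'_e}).\tag{11}$$

Give each slot an independent Poisson family of pulses, of mean size $\mu=bc/(5K^2)$. Their left edges, right edges and marks are independent and uniform in $\Delta_e$, $\Delta'_e$ and $\mathcal I$.

A pair $(x,y)$ in a slot satisfies $|y-x-d|\le d/K$. It therefore determines $d$ and the tent, which has at most four owners. So the total density of the slots is at most
$$4\mu K^2d^{-2}\le bc\,(y-x)^{-2}.$$
We may thus realize $\Pi$ as the union of these families and an independent Poisson remainder.

*Step 2: open slots.* Let $\phi\ge0$ be smooth on $\mathcal I$, with mean value 1, and vanishing at both ends. For a slot with marks $\xi_i$, put
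$$\Phi=\frac1\mu\sum_i\phi(\xi_i),\qquad\Phi'=\frac1\mu\sum_i\phi'(\xi_i),\qquad v_i=\frac{\phi(\xi_i)}{\mu\Phi},$$
so that $\sum_iv_i=1$ when $\Phi>0$.

Let $\chi_e\in[0,1]$ be a fixed smooth function of $(\Phi,\Phi')$, equal to 1 near $(1,0)$ and supported in $\{\frac12<\Phi<2,\ |\Phi'|<\delta\}$. Then
$$D_e:=\sum_i\partial_{\xi_i}(\chi_ev_i)=\chi_e\,\Phi'/\Phi+O(1/\mu),$$
uniformly in the marks and in their number. For large $c$, we therefore have $|D_e|\le3\delta$. Moreover, $\langle\chi_e\rangle\to1$ as $c\to\infty$, by the law of large numbers.

Using an auxiliary uniform variable, declare $e$ *open* with probability $\chi_e$. Call $I$ good if all its slots are open. It has at most $4K$ slots, so Lemma 3 applies for large $c$.

Expand $f_J$ by (10) on the partition of Lemma 3. Assign the tents of $\psi_p$ to the shorter piece adjacent to $p$, or to the left one in case of a tie. That piece owns them. With (11), this gives
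$$f_J=\sum_ew_e\sum_{i\in e}v_i\,\big(\mathbf 1_{[x_i,y_i]}-g_{\Delta_e,x_i}+g_{\Delta'_e,y_i}\big).\tag{12}$$
The weights $w_e\in[0,1/K]$ depend only on which slots are open. They vanish unless $e$ belongs to a piece of the partition.

*Step 3: the indicator terms.* Differentiating $F(Y_J)$ along $\mathbf 1_{[x_i,y_i]}$ is the same as differentiating in $\xi_i$. Let $w_e^+$ be the value of $w_e$ when $e$ is forced open. It depends only on the other slots. Average over the auxiliary variable of $e$, then integrate by parts in its marks:
$$\Big\langle w_e\sum_iv_i\,\partial_{\xi_i}F\Big\rangle=\Big\langle w_e^+\chi_e\sum_iv_i\,\partial_{\xi_i}F\Big\rangle=-\langle w_e^+D_e\,F\rangle.$$
There is no boundary term, since $\phi$ vanishes at the ends of $\mathcal I$.

Opening a slot can only coarsen the partition. So $w_e^+\ne0$ only if $e$ belongs to one of the $N$ actual nodes. Hence $|\sum_ew_e^+D_e|\le12\delta N$. By (7) and Lemma 3, this sum has norm at most $C\delta$.

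*Step 4: the sawtooth terms.* Condition on the partition, and on the numbers and marks of the pulses in the slots of its nodes. The edges of those pulses remain independent and uniform.

None of those pulses is contained in a cell used in (12). Indeed, such a cell lies in a piece $I$ and has length at most $|I|/K$. The owner of a pulse inside it would have length less than $|I|/8$ and lie within $|I|/4$ of $I$. A graded partition has no such node. So the noise in the used cells keeps its law, and is independent of these edges.

We may therefore apply (5) to each sawtooth in (12). For a left edge we use the score of $(Y_{\Delta_e}+\xi_ig_{\Delta_e,x_i},\,g_{\Delta_e,x_i})$. For a right edge we use the analogous score, with $-\xi_i$.

Average these scores with the weights $v_i$. This gives, for each side of each used slot, a centred variable of conditional norm at most $S$. It depends only on the noise in its cell and on the edges on that side of that slot.

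Each piece $I$ meets the interior of at most four used tents, whose cells have length $|I|/K$ or $|I|/2K$. Hence the variables split into at most $C$ independent families. There are at most $8KN$ variables, with weights at most $1/K$. By (8), their signed weighted sum $Z$ satisfies, conditionally,
$$\big\langle e^{\pm\sqrt K\,Z/(CS)}\big\rangle\le e^{N}.$$
Lemma 3 and (7) then give $\|Z\|\le CS/\sqrt K$.

Steps 3 and 4 yield $A(\ell)\le C\delta+CS/\sqrt K$. Choose $\delta$ and $K$, and then $c_0$. ∎

### 4.4. From tents to sawteeth

**Lemma 5.** *There are absolute constants $\eta_0>0$ and $C_1\ge1$ such that, if $\ell\le1$ and $\xi_M\big(A(\ell)+S(\ell/2)\big)\le\eta_0$, then*
$$S(\ell)\le C_1A(\ell)+\tfrac12S(\ell/2).$$

*Proof.* Write $A=A(\ell)$ and $S=S(\ell/2)$. Let $Y=Y_J+\xi g_{J,x}$, with $|J|\le\ell$, $|\xi|\le\xi_M$ and $x$ uniform in $J$. Fix a test function $F$. Put $m=\langle F(Y)\rangle$, which we may assume positive, and $s=1+\ln\frac1m$.

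Cut $J$ into $2^n$ equal cells, where $n\ge1$ will be chosen according to $s$. If $x$ lies in the cell $\Delta$, then
$$g_{J,x}=g_{\Delta,x}+h_\Delta,\qquad h_\Delta=H_\Delta-H_J.$$
Write the score of $(Y_\Delta+\xi g_{\Delta,x},\,g_{\Delta,x})$ as $S\,Z_\Delta$, with $\|Z_\Delta\|\le1$. Let $\mathsf P_\Delta$ be the law of $(Y,Z_\Delta)$ given $x\in\Delta$. Let $\mathsf P$ be the average of these laws, with coordinates denoted $(Y,Z)$. Under $\mathsf P$, the variable $Z$ is centred and satisfies (6).

*Step 1: the coarse part.* Halve every dyadic subinterval $I$ of $J$ with $|I|>|\Delta|$ and $\operatorname{dist}(I,\Delta)<|I|$. This gives a graded partition with at most $4n$ pieces, among which are $\Delta$ and its neighbouring cells.

Expand $h_\Delta$ by (10) and apply (5) to each tent. Each $\psi_p$ yields a centred variable of norm at most $\frac32A$, depending only on the noise in its support. Alternate supports do not overlap. By (8) and (7), the derivative along $h_\Delta$, or along any partial sum of its expansion, satisfies
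$$|\langle\partial_hG\rangle|\le CA\,\Psi_n(\langle G\rangle).\tag{13}$$
Here $G$ is any test function, evaluated at $Y_J$ plus an independent field. Averaging over $\Delta$ and using concavity,
$$|\langle\partial_{g_{J,x}}F(Y)\rangle|\le CA\,\Psi_n(m)+S\,|\langle F(Y)Z\rangle_{\mathsf P}|.\tag{14}$$
It remains to find $n\le Cs$ such that $|\langle FZ\rangle_{\mathsf P}|\le ms/2$.

*Step 2: a reference law.* Let $\Delta^*$ be the union of $\Delta$ and its neighbouring cells. Write $h_\Delta=h'+h''$, where $h'$ collects the terms of (10) at the ends of $\Delta$. Then $h'$ is a combination of at most two tents in $\Delta^*$. The tents of $h''$ do not overlap $\Delta$.

Let $\mathcal K_\Delta(y,\cdot)$ be the conditional law of $Z_\Delta$ given $Y_{\Delta^*}+\xi(g_{\Delta,x}+h')=y$. Given the noise, draw variables $\tilde Z_\Delta$ independently from $\mathcal K_\Delta(Y_{\Delta^*},\cdot)$. Let $\mathsf Q_\Delta$ be the law of $(Y_J,\tilde Z_\Delta)$, and let $\mathsf Q$ be the average of these laws.

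We pass from $\mathsf P_\Delta$ to $\mathsf Q_\Delta$ in two stages.

First, move $t$ from $\xi$ to 0 in
$$\big(Y_J+\xi g_{\Delta,x}+\xi h'+th'',\ Z_\Delta\big).$$
Bound (13) applies to test functions of this pair, since $Z_\Delta$ is independent of the noise under the tents of $h''$.

Second, move $t$ from $\xi$ to 0 in $Y_{\Delta^*}+t(g_{\Delta,x}+h')$. By the definitions of $A$ and $S$, every test function of this field satisfies
$$\Big|\frac d{dt}\langle G\rangle\Big|\le(S+2A)\,\Psi_1(\langle G\rangle).$$
The laws of the pairs at the two ends of this stage are the images of the laws of this field under a single Markov kernel. That kernel draws $Z$ from $\mathcal K_\Delta$ and adds the independent field $Y_J-Y_{\Delta^*}$.

In both stages, the quantity $n+\ln(1/\langle G\rangle)$ has logarithmic derivative at most $C(A+S)$ in absolute value. Integrate in $t$, and extend from test functions to Borel functions by density. With $\eta=C\xi_M(A+S)$, we get, for all Borel $G$ with values in $[0,1]$,
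$$\langle G\rangle_{\mathsf P_\Delta}\le e^{\eta n}\langle G\rangle_{\mathsf Q_\Delta}^{1-\eta},\qquad\langle G\rangle_{\mathsf Q_\Delta}\le e^{\eta n}\langle G\rangle_{\mathsf P_\Delta}^{1-\eta}.\tag{15}$$
We take $\eta_0$ so small that $\eta\le1/520$. By concavity, (15) also holds for $\mathsf P$ and $\mathsf Q$.

The field $Y_J$ is the same for all the $\mathsf Q_\Delta$, while each $\tilde Z_\Delta$ is independent of all but at most four others. For a Borel set $E$, the variable $2^{-n}\sum_\Delta\mathbf 1_E(\tilde Z_\Delta)$ thus has variance at most $\frac54\,2^{-n}$. Hence
$$\big|\langle F\,\mathbf 1_E(Z)\rangle_{\mathsf Q}-\langle F\rangle_{\mathsf Q}\,\mathsf Q(Z\in E)\big|\le2^{-n/2}.\tag{16}$$

*Step 3: the case $s\ge28$.* Take $n=\lceil20s\rceil\le21s$, and let $q(y)=\mathsf P(|Z|>y)\le2e^{1-y}$. Apply (15), then (16), then (15) again:
$$\langle F\,\mathbf 1_{|Z|>y}\rangle_{\mathsf P}\le e^{3\eta n}\big(m\,q(y)\big)^{1-2\eta}+e^{\eta n}2^{-n/4}\le m\,e^{s/8}\sqrt{q(y)}+e^{-2s}.$$
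Integrate over $y>0$. Use the bound $m$ for $y<s/4$, the displayed bound on $[s/4,2s]$, and the bound $q(y)$ beyond. This gives
$$\langle F|Z|\rangle_{\mathsf P}\le\tfrac14ms+5m+2se^{-2s}+2e^{1-2s}\le m\big(\tfrac14s+7\big)\le\tfrac12ms.$$

*Step 4: the case $s<28$.* Now $m>e^{-27}$. Take $n=n_0$, a constant. By (15), the total variation distance between $\mathsf P$ and $\mathsf Q$ is at most
$$\varepsilon=\sup_{0\le z\le1}\big(e^{\eta n_0}z^{1-\eta}-z\big).$$
Since $Z$ is centred, (6) and (16) give
$$|\langle FZ\rangle_{\mathsf P}|=\Big|\int_{\mathbb R}\operatorname{Cov}_{\mathsf P}(F,\mathbf 1_{Z>y})\,dy\Big|\le\int_{\mathbb R}\min\big(3\varepsilon+2^{-n_0/2},\ e^{1-|y|}\big)\,dy.$$
Choose $n_0$ large and then $\eta_0$ small, so that this is at most $e^{-27}/2\le ms/2$.

In both cases $\Psi_n(m)\le Cms$. Since $\Psi_1(m)=ms$, inequality (14) proves the lemma. ∎

### 4.5. Hidden edges

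**Theorem 3.** *Suppose that $\pi$ dominates a positive multiple of Lebesgue measure on some interval. For every $\xi_M$ there is $c_0=c_0(\pi,\xi_M)<\infty$ with the following property. Let $c\ge c_0$, let $\beta$ be admissible, and let the random time $\tau$ be a function of $X$. Almost surely, $\tau$ is not an edge of a pulse with $|\xi|\le\xi_M$ and length less than 1. In particular, $c^*(\pi)<\infty$.*

*Proof.* Enlarge $\xi_M$ if necessary, so that $\mathcal I\subset[-\xi_M,\xi_M]$. Fix $\delta_0\le\eta_0/(2\xi_M)$. Choose $\epsilon$ with $C_1\epsilon(1+\delta_0)\le\delta_0/2$, and take $c_0$ from Lemma 4.

If $S(\ell/2)\le\delta_0$, Lemma 4 gives $A(\ell)\le\delta_0/(2C_1)$. Lemma 5 then gives $S(\ell)\le\delta_0$. By (9), this induction starts at some small $\ell$, whatever $\sigma$ is. Therefore
$$A(1),\ S(1)\le\delta_0\qquad\text{for every }\sigma>0.$$

Thus (15) holds for all $n$, with a value $\eta\le1/520$ independent of $\sigma$. For $x$ uniform in a cell $\Delta$ of $J$, it reads
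$$\langle G(Y_J+\xi g_{J,x})\rangle\le e^{\eta n}\langle G(Y_J)\rangle^{1-\eta}.$$
Let $\sigma\to0$ for test functions $G$, and extend to Borel functions. Fix $y$ to the right of $J$, and add to both sides the independent field $\omega-\omega_J+\xi(H_J-\mathbf 1_{(y,\infty)})$. We obtain
$$\langle G(\omega+\xi\mathbf 1_{[x,y]})\rangle\le e^{\eta n}\langle G(\tilde\omega)\rangle^{1-\eta},$$
where the field $\tilde\omega$ does not depend on $\Delta$.

By Proposition 1, we may write $\tau=\tau(\omega)$. Take $G=\mathbf 1\{\tau\in\Delta\}$, with half-open cells, and average over $\Delta$. By concavity, for $x$ uniform in $J$,
$$\mathbb P\big(\tau(\omega+\xi\mathbf 1_{[x,y]})\text{ lies in the cell of }x\big)\le e^{\eta n}\,2^{-(1-\eta)n}\le2^{-(1-3\eta)n}.\tag{17}$$
Letting $n\to\infty$ shows that $\mathbb P(\tau(\omega+\xi\mathbf 1_{[x,y]})=x)=0$ for almost every $x<y$. The Mecke formula gives the claim for left edges. Right edges are symmetric.

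Finally, if $\Pi$ were a function of $X$, one could take for $\tau$ an edge of the longest pulse in $[0,1]$ with mark in $\mathcal I$. So $c^*\le c_0$. ∎

### 4.6. Comments on the critical intensity

Table 1 collects the results, under the standing assumptions of Section 2.1.

| Law $\pi$ of the marks | Critical intensity |
|---|---|
| Has an atom (e.g. log-Poisson cascade) | $c^*=0$ |
| Has no atom | $c^*\ge1/2$ |
| Has no atom, and a density bounded below on an interval (e.g. lognormal multipliers) | $1/2\le c^*<\infty$ |
| Baire-generic on a compact interval not containing 0 | $c^*=\infty$ |

*Table 1: Critical intensity for the recovery of the disorder.*

i) The critical intensity does not depend on the amplitude $\beta$, whereas $q^*$ and $q_c$ do. Moreover, the laws with $c^*=0$, those with $0<c^*<\infty$ and those with $c^*=\infty$ are each dense among the laws on an interval as in Proposition 2. Arbitrarily close scaling exponents can thus correspond to opposite answers.

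ii) The participation ratio, used in [1] to detect freezing, has a counterpart here. In the setting of (17), let $p_\Delta$ be the conditional probability, given the field, that the added edge lies in $\Delta$. The bound holds for every measurable estimator, in particular for the most likely cell. Hence
$$\Big\langle\sum_\Delta p_\Delta^2\Big\rangle\le\big\langle\max_\Delta p_\Delta\big\rangle\le2^{-(1-3\eta)n}.$$
Since $\delta_0$ is arbitrary, $\eta$ can be made to tend to 0 as $c\to\infty$. The exponent then approaches that of a blind guess.

iii) The value $1/2$ is a second moment threshold, of the same kind as the Kesten–Stigum bound for reconstruction on trees [12]. We do not claim that it equals $c^*$.

## 5. Discussion and conclusion

One path of CPM cannot estimate its high moments by time averages [1]. Yet, for non-atomic multipliers and $c<1/2$, its structure functions of imaginary order contain every one of its multipliers. For lognormal multipliers at high intensity, the disorder is no longer a function of the path, even with exact observation at all scales.

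Three questions remain open. The first is the value of $c^*$ for Gaussian marks; our upper bound is not numerically useful. The second is whether some edges can still be located above $c^*$. Theorem 3 excludes this only for large $c$, and only for marks in a bounded range and pulses shorter than the integral scale. The third is quantitative: formula (4) takes the limit $a\to0$ before the limit of large order, and we have not estimated the resolution needed to recover a given pulse.

## Appendix A. Proof of Proposition 1

*Imaginary orders.* Let $\kappa=\kappa(u)<1$ and $\Delta_k=[ka,(k+1)a]$. Let $G_k$ be either $T(a,ka)^{iu/\beta}$ or $\exp(iu\,\omega(\Delta_k)/a)$. The first is well defined, because $\{T=0\}$ is a tail event and $\langle T\rangle=a$ by the $L^p$ convergence proved below.

In both cases, $G_k$ is a product of two independent terms. The first is $\prod e^{iu\xi}$, over the pulses covering $\Delta_k$. The second, $G_k^0$, has modulus one and depends on the pulses with an edge in $\Delta_k$.

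The traces of the latter pulses on $\Delta_k$ are scale invariant in law. For instance, those that start at $x$ and pass the right end $t$ of the cell have intensity $c\,dx/(t-x)$. Deterministic normalizations only change a phase. Hence $\gamma=|\langle G_k^0\rangle|$ does not depend on $a$, and
$$|\langle G_k\rangle|^2=\gamma^2a^\kappa.$$

Assume that $\gamma\ne0$, and let $\Sigma_a=a\sum_{\Delta_k\subset I}G_k/\langle G_k\rangle$. For $k\ne l$, the pulses that cover $\Delta_k$ and miss $\Delta_l$ have mass $c\ln|k-l|$. Those that cover both cells cancel in $G_k\overline{G_l}$. Therefore
$$\langle G_k\overline{G_l}\rangle=|k-l|^{-\kappa}\,\Gamma_{kl},\qquad|\Gamma_{kl}|\le1.$$
The pulses that have an edge in one cell and meet the other have mass $O(1/|k-l|)$ for $|k-l|\ge2$. Without them, $G_k^0$ and $G_l^0$ are independent. So $\Gamma_{kl}=\gamma^2+O(1/|k-l|)$. Since $\kappa<1$, it follows that
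$$\langle|\Sigma_a|^2\rangle\to\iint_{I^2}|s-t|^{-\kappa}=\langle|M_u(I)|^2\rangle.$$

Next, condition on the pulses of length at least $r$. On cells containing none of their edges, the same factorization shows that the conditional mean of $G_k/\langle G_k\rangle$ is
$$(1+o(1))\,e^{iuV_r}/\langle e^{iuV_r}\rangle,$$
uniformly as $a\to0$. On the other cells, whose number stays bounded, this conditional mean is bounded. So the conditional mean of $\Sigma_a$ converges to that of $M_u(I)$, for every $r$.

Thus $\Sigma_a\to M_u(I)$ weakly in $L^2$. As the norms converge, the convergence is strong.

For the second choice of $G_k$, we have $\gamma\neq0$ for small $u$, by continuity. For the first, $\gamma=|\langle T(1,0)^{iu/\beta}\rangle|$. The function $q\mapsto\langle T(1,0)^q\rangle$ is bounded and holomorphic on $0<\operatorname{Re}q<1$, continuous up to the boundary, and not identically zero. Its boundary zeros therefore form a null set.

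This proves (3). Continuity in $u$, given by (2), extends the measurability to all $u$ with $\kappa(u)<1$. It also follows that, for small $u$, $M_u$ is a function of $\omega$.

*Analytic continuation.* Choose $p\in(1,2]$ with $\lambda(p)>1$ and $\langle W^{p'}\rangle<\infty$ for some $p'>p$. For complex $w$ near $[0,\beta]$, put
$$Z_{w,r}=\int_I\frac{e^{wV_r}}{\langle e^{wV_r}\rangle},\qquad\theta(w)=\int\big(e^{p\xi\operatorname{Re}w}-1-p\operatorname{Re}(e^{w\xi}-1)\big)\,d\pi.$$
The integrand of $Z_{w,r}$ has $p$-th absolute moment $e^{m_r\theta(w)}$. The function $\theta$ increases on $[0,\beta]$, and $c\,\theta(\beta)=p-\lambda(p)<p-1$. So $c\,\theta\le p-1-\epsilon$ on a connected complex neighbourhood of $[0,\beta]$, for some $\epsilon>0$.

Cut $I$ into intervals of length $r$. Given the pulses of length at least $r$, the contributions of alternate intervals to $Z_{w,r/2}-Z_{w,r}$ are independent and centred. For such variables, the von Bahr–Esseen inequality [20] states that $\langle|\sum X_k|^p\rangle\le C\sum\langle|X_k|^p\rangle$. It gives
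$$\langle|Z_{w,r/2}-Z_{w,r}|^p\rangle=O\big(r^{p-1-c\theta(w)}\big)=O(r^\epsilon).$$

Hence $Z_w=\lim_rZ_{w,r}$ is holomorphic in $w$, with values in $L^p$. Its value at $\beta$ is the increment of $X$ over $I$. Its derivative at 0 is $\omega(I)$. Its value at $iu$ is $M_u(I)$ for small $u$.

A holomorphic function that lies in a closed subspace along a segment lies in it everywhere. Applying this to the functions of $X$, and then to the functions of $\omega$, completes the proof. ∎

## Appendix B. Proof of Lemma 3

The count below is a one-dimensional relative of the mesh closure estimate of Binev, Dahmen and DeVore [16].

Describe a partition by the tree $\mathcal T$ of the closed intervals that have been halved, with $J$ at level 0. The partition is graded exactly when the following holds: if $I\in\mathcal T$ has level $k\ge1$, every interval of level $k-1$ that meets $I$ is in $\mathcal T$.

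Call a finite graded tree containing $J$ *acceptable* if all its pieces are good. The intersection of two acceptable trees is acceptable. So if one exists, there is a smallest one. A given tree is the smallest exactly when it is acceptable and no proper subtree is, and this depends only on its nodes.

In the smallest tree, let $t_k$ be the number of halved intervals of level $k\ge1$, and let $b_k$ be the number of bad ones among them. Minimality has two consequences.

First, every maximal run of consecutive halved intervals of level $k$ contains a bad interval. Otherwise, the run and its descendants could be removed, leaving an acceptable tree. So there are at most $b_k$ runs.

Second, every good halved interval of level $k$ meets a halved interval of level $k+1$. Otherwise it could be removed.

A run of $j$ intervals of level $k+1$ meets at most $j/2+2$ intervals of level $k$. Therefore
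$$t_k\le b_k+\tfrac12t_{k+1}+2b_{k+1}.$$
Summing over $k$ gives $t:=\sum_kt_k\le6\sum_kb_k$.

There are at most $4^{j+1}$ trees with $t=j$. For each of them, the probability that at least a sixth of these $j$ intervals are bad is at most $2^jp_0^{j/6}$. Thus
$$\mathbb P(t=j)\le4\,\big(8p_0^{1/6}\big)^j.$$

To prove existence, declare all intervals of level $L$ good. An acceptable tree then exists, and the same bound holds uniformly in $L$. If $t<L-1$, no piece has level $L$, so the tree is acceptable for the original data. For small $p_0$, this event has probability tending to 1 as $L\to\infty$.

Finally, $N=2t+3$. So $\langle e^N\rangle\le C$ as soon as $8e^2p_0^{1/6}\le\frac12$. ∎
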